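# A least-squares proof of the likelihood expansion for feature ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall, Jin and Miller rank features by their marginal logistic likelihoods, and their main theorem is a uniform quadratic expansion of those likelihoods. We give a short, self-contained proof that never locates the maximum likelihood estimator. The logistic loss is unchanged when the labels are replaced by their least-squares fitted values, and it can then be minimised, to the required accuracy, one observation at a time. The printed theorem needs correction in a constant, in a definition and, when dimension grows faster than sample size, in an exponent. We show that each correction is unavoidable, and we prove the corrected theorem with no additional assumptions and with the best possible exponent.

*Keywords:* entropy; feature selection; least squares; logit model; ranking; truncation.

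## 1. Introduction

### 1.1. Motivation and summary

Hall, Jin and Miller [7] consider two populations that differ slightly in many of $p$ features. From a sample of size $n$ they compute, for each feature $j$, the minimised negative log-likelihood $\hat\ell_j$ of a logit model. Their main result, Theorem 1 of [7], reduces this criterion to a squared $z$-score.

The assertion is as follows, with notation defined fully in Sections 2.1 and 3.1. Put $\lambda=(n^{-1}\log n)^{1/2}$. Suppose that the signals $\mu_j$ are $O(\lambda)$, that $p=O(n^{B_1})$, and that the centred noise $Z$ has a finite moment of order

$$B_2>2\max(B_1+3,\,2B_1).\tag{1.1}$$

Then

$$\hat\ell_j=R-\tfrac12\pi(3-2\pi)(EZ^2)^{-1}(S_j+\mu_j)^2+\Theta_j\lambda^3,\tag{1.2}$$

where $R$ is free of $j$, $\max_j|\Theta_j|=O_p(1)$ and, for a constant $B_3$ and every $\varepsilon>0$,

$$\sum_{j=1}^pP(|\Theta_j|>B_3)=O(n^{-B_4}),\qquad B_4=\tfrac14\{B_2-2\max(B_1+3,2B_1)\}-\varepsilon.\tag{1.3}$$

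This cannot be proved exactly as printed, because it is false in three respects.

1. The factor $\pi(3-2\pi)$ must be $\pi(1-\pi)$.
2. The score $S_j$ must be formed from the noise rather than from the data. This is evidently what was intended, since [7] takes $S_j$ to have mean zero.
3. When $B_1>1$, the exponent $B_4$ is too large for small $\varepsilon$. The correct value is $\frac14B_2-B_1-1$. The uniform $O_p(1)$ bound then requires $B_2\ge4B_1+4$.

We prove the theorem with these corrections, and show by counterexamples that each is needed. We also show that the third disappears if $EZ^2$ is replaced by the sample variance of the $j$th feature. In that form, (1.3) holds with the printed exponent throughout the range (1.1).

The proof occupies Sections 2.2, 4.1 and 4.2. It uses only the normal equations, Taylor's formula in one variable and Markov's inequality.

### 1.2. Example

Suppose that a feature equals $+1$ for half of the sample and $-1$ for the other half, and that the label 1 has frequencies $\frac12+d$ and $\frac12-d$ in the two halves. The logit model fits both frequencies exactly. Hence its minimised loss is the binary entropy of $\frac12+d$, which is $\log2-2d^2+O(d^4)$.

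With $\pi=\frac12$ and no signal, the score is $S=4d$, so the loss is $\log 2-\frac18S^2+O(S^4)$. The coefficient $\frac18$ equals $\frac12\pi(1-\pi)$, whereas (1.2) gives $\frac12$.

The example also suggests the proof. The frequencies $\frac12\pm d$ are the fitted values from an ordinary linear regression of the labels on the feature. We shall see that, for a general feature, the average entropy of these fitted values equals the minimised loss up to a fourth-order error.

### 1.3. Comments on the literature

The journal version of [7] does not print a proof of its Theorem 1, and we have not been able to consult the 2009 preprint version. We therefore compare our argument, in Section 2.3, with the simplest general methods that we know. These are the convexity argument of Hjort and Pollard [8] and the self-concordance argument of Bach [1]; see also Spokoiny [11]. Screening by marginal likelihood was studied by Fan and Song [5], and its relationship to least-squares screening by Chang [3].

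The entropy lower bound used below is the classical weak duality for logistic regression; see Jaakkola and Haussler [9]. The closest use of it that we know is by Chardon, Pathak and Zhivotovskiy [4, Proposition 2.2], who bound a logistic likelihood ratio on one side by the squared norm of a least-squares projection. Our argument evaluates the dual problem at the least-squares fit and obtains matching bounds on both sides.

Lemma 2 is a version of the truncation argument of Fuk and Nagaev [6]. The counterexample in Theorem 2 rests on the familiar principle that a single large summand produces a large deviation; see Nagaev [10]. Moment conditions close to $B_2\ge 4B_1+4$ also occur in covariance estimation, for example in Cai, Liu and Luo [2].

## 2. Methodology

### 2.1. Data and ranking criterion

The data are labels $I_i\in\{0,1\}$ and features $X_{ij}$, for $1\le i\le n$ and $1\le j\le p$, with $P(I_i=1)=\pi\in(0,1)$. A bar denotes an average over $i$. Put

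$$\psi(t)=\log(1+e^t),\qquad g(q)=\log\frac q{1-q},\qquad H(q)=-q\log q-(1-q)\log(1-q).$$

The loss for feature $j$ is

$$\ell_j(\alpha,\beta)=\frac1n\sum_{i=1}^n\{\psi(\alpha+\beta X_{ij})-I_i(\alpha+\beta X_{ij})\}.$$

As in [7], $\hat\ell_j$ is the minimum of $\ell_j$ over the disc of radius $n^{-c}$ centred at $(g(\pi),0)$, where $c\in(0,\frac12)$ is fixed. All our results and proofs apply equally to the infimum over the whole plane.

### 2.2. Method for bounding the criterion

Fix $j$ and drop it from the notation. Define

$$\hat\pi=\bar I,\qquad \hat v=\hat\pi(1-\hat\pi),\qquad s^2=\overline{(X-\bar X)^2},\qquad w=\overline{(I-\hat\pi)(X-\bar X)}.$$

If $s>0$, the least-squares regression of the labels on the feature has fitted values

$$q_i=\hat\pi+d_i,\qquad d_i=ws^{-2}(X_i-\bar X).$$

**Lemma 1.** *Assume that $s>0$ and that every $q_i$ lies in $[\eta,1-\eta]$, where $\eta>0$. Put $\tilde\beta=w/(\hat vs^2)$ and $\tilde\alpha=g(\hat\pi)-\tilde\beta\bar X$. Then the infimum of $\ell$ over any set containing $(\tilde\alpha,\tilde\beta)$ equals*

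$$H(\hat\pi)-\frac{w^2}{2\hat vs^2}+O\big(\overline{|d|^3}\big),\tag{2.1}$$

*where the implied constant depends only on $\eta$.*

*Proof.* The residuals $I_i-q_i$ are orthogonal to every vector of the form $t_i=\alpha+\beta X_i$. Therefore, for all $(\alpha,\beta)$,

$$\ell(\alpha,\beta)=\frac1n\sum_{i=1}^n\{\psi(t_i)-q_it_i\}.$$

The function $t\mapsto\psi(t)-q_it$ has minimum $H(q_i)$, attained at $g(q_i)$, and its second derivative lies in $[0,\frac14]$. Hence

$$0\le\ell(\alpha,\beta)-\overline{H(q)}\le\frac1{8n}\sum_{i=1}^n\{t_i-g(q_i)\}^2.\tag{2.2}$$

Note that $\hat\pi=\bar q\in[\eta,1-\eta]$ and $g'(\hat\pi)=-H''(\hat\pi)=1/\hat v$. At $(\tilde\alpha,\tilde\beta)$ we have

$$t_i=g(\hat\pi)+d_i/\hat v=g(q_i)+O(d_i^2).$$

So, by (2.2), the infimum is $\overline{H(q)}+O(\overline{d^4})$. Now average the expansion

$$H(q_i)=H(\hat\pi)+H'(\hat\pi)d_i-d_i^2/(2\hat v)+O(|d_i|^3),$$

and use $\bar d=0$, $\overline{d^2}=w^2/s^2$ and $|d_i|\le1$. ∎

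### 2.3. Discussion

The usual route to (2.1) expands the loss in both parameters, uniformly over a neighbourhood. It then bounds the Hessian from below, shows that the minimiser lies within $O(\lambda)$ of the centre, and substitutes back. Convexity [8, Lemma 2] and self-concordance [1, Proposition 2] are efficient ways of carrying out the localisation.

Lemma 1 needs none of these steps. The lower bound in (2.2) holds at every parameter value, and the upper bound is used at a single explicit point, the Newton step from the intercept-only fit. Thus the existence, uniqueness and convergence rate of the estimator play no part, and the constrained and unconstrained problems are handled together. The only probabilistic task left is to bound five sample means, and one inequality covers all five.

## 3. Properties of feature ranking

### 3.1. Main result on ranking

The model of [7] is $X_{ij}=Z_{ij}+\mu_jI_i$. The labels $I_i$ and the vectors $(Z_{i1},\ldots,Z_{ip})$, for $1\le i\le n$, are mutually independent, and each $Z_{ij}$ is distributed as $Z$. Dependence within a vector is arbitrary. The constants $\mu_j$ may vary with $n$, while $\pi$ and the law of $Z$ are fixed. Put $\tau^2=EZ^2$, write $s_j^2$ for the sample variance of feature $j$, and define

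$$S_j=\frac{\sum_i(I_i-\pi)Z_{ij}}{n\pi(1-\pi)}.\tag{3.1}$$

We assume that, for some $B_1>0$ and $B_2>6$,

$$\max_j|\mu_j|=O(\lambda),\qquad p=O(n^{B_1}),\qquad EZ=0,\qquad 0<E|Z|^{B_2}<\infty.\tag{3.2}$$

These conditions are implied by those of [7], since (1.1) forces $B_2>6$.

**Theorem 1.** *Assume (3.2), put $R=H(\hat\pi)$, and define $\Theta_j$ by*

$$\hat\ell_j=R-\tfrac12\pi(1-\pi)\tau^{-2}(S_j+\mu_j)^2+\Theta_j\lambda^3.\tag{3.3}$$

*Define $\Theta_j^*$ in the same way with $s_j^2$ in place of $\tau^2$, taking $\Theta_j^*=\infty$ if $s_j=0$. Then for each $\delta\in[\frac14,\frac13)$ there is a constant $B_3$ such that*

$$\sum_{j=1}^pP\big(|\Theta_j|>B_3n^{2\delta-1/2}\ \text{ or }\ |\Theta_j^*|>B_3\big)=o\big(n^{B_1+1-\delta B_2}\big).\tag{3.4}$$

The two ends of the range of $\delta$ give the result in the form used in [7].

**Corollary.** *Assume (3.2) and (1.1), and let $B_4$ be as in (1.3). Then, for a constant $B_3$, the following hold.*

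*(a) $\sum_jP(|\Theta_j|>B_3)=o(n^{B_1+1-B_2/4})$, and this is $O(n^{-B_4})$ if $B_1\le1$. Moreover $\max_j|\Theta_j|=O_p(1)$ if $B_2\ge4B_1+4$, which is automatic when $B_1\le1$.*

*(b) For every $B_1$, we have $\max_j|\Theta_j^*|=O_p(1)$ and*

$$\sum_jP(|\Theta_j^*|>B_3)=O(n^{-B_4}),\qquad\sum_jP\big(|\Theta_j|\lambda^3>n^{-4/3}\big)=O(n^{-B_4}).$$

By (b), under the original assumptions the remainder in (3.3) is uniformly of smaller order than $n^{-1}$, the scale of $S_j^2$. Also, the corrected constant is common to all features. The interpretation given in [7], that ranking by $\hat\ell_j$ approximates ranking by $|S_j+\mu_j|$, therefore stands.

Hall, Jin and Miller also allow the noise law to depend on $j$. They require zero means, variances bounded away from zero, and tails dominated by those of one variable with a finite moment of order $B_2$. Every constant in our proof is uniform under those conditions, so Theorem 1 holds there too, with $\tau^2$ replaced by $EZ_{1j}^2$.

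### 3.2. Necessity of the corrections

For the first two corrections, let the $Z_{ij}$ be independent and standard normal. The score printed in [7] has $X_{ij}$ in place of $Z_{ij}$ in (3.1), so it equals $S_j+\mu_j\hat\pi/\pi$.

Take $\mu_1=\mu_2=0$, so that the two definitions agree for $j=1,2$. If (1.2) held, then computing $\hat\ell_1-\hat\ell_2$ from both (1.2) and (3.3) would give

$$\pi(2-\pi)(S_1^2-S_2^2)=O_p(\lambda^3)=o_p(n^{-1}).$$

This is impossible, because $n(S_1^2-S_2^2)$ has a nondegenerate limit law by the central limit theorem.

Next take $\mu_1=\lambda$ and $\mu_2=0$. By (3.3), $(\hat\ell_2-\hat\ell_1)/\lambda^2\to\frac12\pi(1-\pi)$ in probability. Using the printed score in (3.3) would count the signal twice and give four times this limit.

The third correction is forced by heavy tails, whatever choice is made of $R$.

**Theorem 2.** *Let $B_1>0$, $\gamma>B_2>6$ and $\frac14<\delta<\frac13$. Assume that $p=\lfloor n^{B_1}\rfloor$, that every $\mu_j=0$, and that the $Z_{ij}$ are independent and symmetric with $P(|Z|>x)=x^{-\gamma}$ for $x\ge1$. Define $\Theta_j$ by (3.3), with any random variable $R$ that is free of $j$. Then, for some $c_1>0$ and all large $n$,*

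$$\sum_{j=1}^pP\big(|\Theta_j|\lambda^3>c_1n^{2\delta-2}\big)\ge c_1n^{B_1+1-\delta\gamma}.\tag{3.5}$$

*If $\delta\gamma<B_1+1$, then also $P(\max_j|\Theta_j|\lambda^3>c_1n^{2\delta-2})\to1$.*

This model satisfies (3.2), and $n^{2\delta-2}/\lambda^3\to\infty$. Taking $\gamma$ close to $B_2$ and $\delta$ close to $\frac14$ shows that the exponent in part (a) of the Corollary cannot be improved.

When $B_1>1$ we have $\frac12\max(B_1+3,2B_1)<B_1+1$, so (1.3) fails for small $\varepsilon$, even after the first two corrections. When $B_2<4B_1+4$, the same choice gives $\max_j|\Theta_j|\to\infty$ in probability. An instance permitted by (1.1) is $B_1=3$, $B_2=13$.

## 4. Technical arguments

### 4.1. A tail bound

Write $L=(\log n)^{1/2}$, where $n\ge2$.

**Lemma 2.** *Assume that $Y_1,\ldots,Y_n$ are independent copies of $Y$, where $EY=0$ and $E|Y|^r<\infty$ for some $r>2$. For each $A>0$ there is a constant $K$ such that, for all $n$ and all $T\ge n^{1/2}$,*

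$$P\Big(|\bar Y|>KTL/n,\ \max_i|Y_i|\le T\Big)\le2n^{-A}.$$

*Proof.* For all real $u$,

$$e^{\min(u,L)}\le1+u+u^2+e^L|u|^r.$$

Indeed, the first three terms suffice when $u\le1$, and the last suffices when $u>1$. Put $U_i=LY_i/T$. Since $L/T\le\lambda$ and $e^L\lambda^{r-2}$ is bounded, there is a constant $C$ such that

$$Ee^{\min(U_i,L)}\le1+C\lambda^2\le n^{C/n}.$$

If $\bar Y>KTL/n$ and $\max_i|Y_i|\le T$, then $\sum_i\min(U_i,L)>K\log n$. By Markov's inequality this has probability at most $n^{C-K}$. Take $K=C+A$, and repeat the argument for $-Y$. ∎

### 4.2. Proof of Theorem 1 and the Corollary

Put $v=\pi(1-\pi)$ and $M_j=\max_i|Z_{ij}|$, and fix $A\ge B_2$. We take $n$ large and suppress $j$ where convenient. All implied constants are nonrandom and free of $j$ and $n$.

The five variables

$$I_i-\pi,\qquad Z_i,\qquad(I_i-\pi)Z_i,\qquad Z_i^2-\tau^2,\qquad|Z_i|^3-E|Z|^3$$

have mean zero and a finite moment of order $B_2/3>2$. When $M_j\le n^\delta$, the first three are bounded in absolute value by $n^{1/2}$, the fourth by $n^{2\delta}$ and the fifth by $n^{3\delta}$. Apply Lemma 2 with these values of $T$. It gives an event $N_j$, of probability at most $10n^{-A}$, such that on $\{M_j\le n^\delta\}\setminus N_j$,

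$$|\hat\pi-\pi|+|\bar Z|+|S|=O(\lambda),\qquad\overline{Z^2}-\tau^2=O(n^{2\delta-1/2}\lambda)=o(1),\qquad\overline{|Z|^3}=O(1).\tag{4.1}$$

We work on this event. The sample covariance of $I$ and $Z$ is $w_0=vS-(\hat\pi-\pi)\bar Z=vS+O(\lambda^2)$. Since $X_i=Z_i+\mu I_i$,

$$\begin{aligned}w&=w_0+\mu\hat v=v(S+\mu)+O(\lambda^2),\\ s^2&=\overline{Z^2}-\bar Z^2+2\mu w_0+\mu^2\hat v=\overline{Z^2}+O(\lambda^2).\end{aligned}\tag{4.2}$$

Thus $w/s^2=O(\lambda)$ and $|d_i|=O\{\lambda(1+|Z_i|)\}$. It follows that $\max_i|d_i|=O(\lambda n^\delta)=o(1)$ and $\overline{|d|^3}=O(\lambda^3)$. Also, $(\tilde\alpha,\tilde\beta)$ lies within $O(\lambda)=o(n^{-c})$ of $(g(\pi),0)$. Lemma 1 therefore applies, with $\eta=v/2$, and gives

$$\hat\ell=H(\hat\pi)-\frac{w^2}{2\hat vs^2}+O(\lambda^3)=R-\frac{v(S+\mu)^2}{2s^2}+O(\lambda^3).$$

That is, $\Theta^*=O(1)$. Consequently

$$\Theta\lambda^3=\tfrac12v(S+\mu)^2(\tau^{-2}-s^{-2})+O(\lambda^3),\tag{4.3}$$

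and so $\Theta=O(n^{2\delta-1/2})$ by (4.1) and (4.2).

For large enough $B_3$, the left side of (3.4) is therefore at most

$$p\{nP(|Z|>n^\delta)+10n^{-A}\}.$$

This is $o(n^{B_1+1-\delta B_2})$, because $x^{B_2}P(|Z|>x)\to0$. Theorem 1 is proved. ∎

For the Corollary, put $m=\max(B_1+3,2B_1)$, so that $B_4+\varepsilon=\frac14B_2-\frac12m>0$. Part (a) is the case $\delta=\frac14$, since $\frac12m\ge B_1+1$ when $B_1\le1$.

For (b), a maximum is at least an average, so $m\ge\frac32(B_1+1)$. With $B_2>2m$ this gives

$$\big(\tfrac13B_2-B_1-1\big)-\big(\tfrac14B_2-\tfrac12m\big)>\tfrac23m-B_1-1\ge0.$$

Hence some $\delta\in[\frac14,\frac13)$ satisfies $\delta B_2-B_1-1\ge B_4+\varepsilon$. Apply (3.4) with this $\delta$, noting that $n^{2\delta-1/2}\lambda^3=o(n^{-4/3})$. ∎

### 4.3. Proof of Theorem 2

Let $D_j$ be the event that, for some $i$,

$$\tfrac12n^\delta<|Z_{ij}|\le n^\delta,\qquad\max_{k\ne i}|Z_{kj}|\le\tfrac12n^\delta,\qquad\sum_{k\ne i}Z_{kj}^2\ge n\tau^2-\tfrac18n^{2\delta}.$$

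For a given $i$, the first condition has probability $(2^\gamma-1)n^{-\delta\gamma}$ and is independent of the other two. Those two hold with probability tending to one, by the union bound ($\delta\gamma>1$) and Chebyshev's inequality ($2\delta>\frac12$). Different values of $i$ give disjoint events, so

$$P(D_j)\sim(2^\gamma-1)n^{1-\delta\gamma}.$$

On $D_j$ we have $M_j\le n^\delta$ and $n^{-1}\sum_iZ_{ij}^2\ge\tau^2+\frac18n^{2\delta-1}$.

Given the labels and the values $|Z_{ij}|$, the score $S_j$ is a sum of independent random signs with coefficients of modulus at least $1/n$. Its conditional variance $V$ is thus at least $1/n$, and its conditional fourth moment is at most $3V^2$. The Paley–Zygmund inequality states that $P(W\ge\frac12EW)\ge(EW)^2/(4EW^2)$ for $W\ge0$. It shows that $S_j^2\ge1/(2n)$ with conditional probability at least $\frac1{12}$.

For odd $j<p$, put

$$F_j=D_j\cap\{S_j^2\ge1/(2n)\}\cap\{M_{j+1}\le n^{1/4}\}.$$

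The last of these three events has probability tending to one, since $\gamma>4$. Given the labels, the $\lfloor p/2\rfloor$ events $F_j$ are independent. As $2^\gamma-1>12$, each has conditional probability at least $n^{1-\delta\gamma}$ for large $n$, whatever the labels are.

Apply the argument of Section 4.2 with $A=B_1+\gamma$, once with exponent $\delta$ and once with exponent $\frac14$. The union $N$ of all the exceptional events $N_j$ has probability $O(n^{-\gamma})$. On $F_j\setminus N$, with $R=H(\hat\pi)$, we have $\Theta_{j+1}=O(1)$. Hence (4.2) and (4.3) give, for a small constant $c_1>0$,

$$(\Theta_j-\Theta_{j+1})\lambda^3=\tfrac12vS_j^2(\tau^{-2}-s_j^{-2})+O(\lambda^3)>2c_1n^{2\delta-2}.$$

The difference on the left does not depend on $R$. So, for every choice of $R$, at least one of $|\Theta_j|\lambda^3$ and $|\Theta_{j+1}|\lambda^3$ exceeds $c_1n^{2\delta-2}$ on $F_j\setminus N$. Summing over odd $j$, and decreasing $c_1$ if necessary, proves (3.5).

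Finally, the probability that no $F_j$ occurs is at most $\exp(-\lfloor p/2\rfloor n^{1-\delta\gamma})$, which tends to zero when $\delta\gamma<B_1+1$. Since $P(N)\to0$, the last assertion follows. ∎
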